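# The Cost of a Random Update Order in Best-Response Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors scattered in a ball hold labels that agree with an unknown linear separator with probability $\frac12+\gamma$. Each sensor replaces its label by the majority label within distance $r$. Balcan et al. showed that about $\gamma^{-2}$ sensors suffice for denoising, whether the sensors move simultaneously or in random order, but their random-order guarantee requires $r=O(\gamma)$. We determine what happens without this restriction. Fix a dimension $d\ge2$, a radius $r\le1/4$ and a separator through the origin. As $\gamma\to0$, one random-order pass by $N$ sensors has vanishing error if and only if $N\gg\gamma^{-2\lambda}$, where $\lambda=1+\Theta(r^2)$ is the top eigenvalue of an explicit operator. For $\gamma^{-2}\ll N\ll\gamma^{-2\lambda}$, a simultaneous round corrects almost every sensor, while a random-order pass gives almost every sensor the same label. We also show that in fixed dimension the original guarantee extends to $r=O(1/\sqrt{\log(1/\gamma)})$, and that this range is optimal up to a factor $O(\sqrt{\log\log(1/\gamma)})$.

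## 1 Introduction

Active learning saves few queries when labels are close to random. Balcan, Berlind, Blum, Cohen, Patnaik and Song [3] proposed a way around this for sensor networks. The sensors first best-respond in a consensus game, each adopting the majority label of its neighbors. A center then runs an agnostic active learner [2] on the cleaned labels. The method matters most when the noise rate is $\frac12-\gamma$ for small $\gamma$.

Its success depends on the order of the moves. It is shown in [3] that one simultaneous round corrects all sensors farther than the communication radius $r$ from the separator, while an adversarial order can make all labels equal. For a uniformly random order, Theorem 4 of [3] gives the following guarantee, provided that $r\le\gamma/(c_3\sqrt d)$:

$$N\ge \frac{c_4}{(r/2)^d\gamma^2}\ln\frac1{r^d\gamma\delta}\quad\Longrightarrow\quad\Pr[\text{all sensors beyond distance }2r\text{ are correct}]\ge1-\delta. \tag{1}$$

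The simultaneous guarantee has no such condition on $r$. The condition is costly, since it pushes $N$ above $\gamma^{-d-2}$. One might expect that it can be dropped, because a random order favors neither side and each sensor moves only once.

We show that it cannot be dropped, and we find the exact cost of the random order. For fixed $d\ge2$ and $r\le1/4$ there is an explicit $\lambda\in[1+r^2/24,\ 1+4r^2]$ such that the fraction of wrong labels behaves as follows when $\gamma\to0$ (Theorems 2 and 5).

| Number of sensors | Simultaneous round | Random-order pass |
|---|---|---|
| $\gamma^{-2}\ll N\ll\gamma^{-2\lambda}$ | $O(\gamma^{-1}N^{-1/2})$ | $\frac12+o(1)$, almost all labels equal |
| $N\gg\gamma^{-2\lambda}$ | $O(\gamma^{-1}N^{-1/2})$ | $\Theta(\gamma^{-\lambda}N^{-1/2})$ |

The value of $N$ in (1) falls in the first row. So the collapse that [3] obtain from an adversarial order also occurs for a typical order. After it, the center needs $\gamma^{-1+o(1)}$ queries (Theorem 6). If the separator misses the origin, no number of sensors prevents the collapse (Theorem 3).

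We also locate, nearly exactly, the largest radius for which (1) is true. In fixed dimension, it holds for $r\le1/\sqrt{\ln(1/\gamma)}$ (Theorem 4) and fails for $r\ge C\sqrt{\ln\ln(1/\gamma)/\ln(1/\gamma)}$ (Corollary 1).

The reason is that early movers dominate. Once a fraction $t\gg\gamma$ of the sensors has moved, their labels outweigh all the remaining readings. Each doubling of $t$ then acts like a fresh round of voting, so one pass contains about $\log(1/\gamma)$ rounds. A hyperplane through the center of a ball is unstable under repeated voting, and these rounds amplify the initial sampling error by a factor $\gamma^{-(\lambda-1)}$.

### 1.1 Related Work

The model is from [3], and we know of no later improvement to (1) or lower bound for it. Majority dynamics has been studied as a way to aggregate noisy copies of a single bit [8, 15]. The influence of early movers is the subject of the literature on information cascades [4], including recent work on random orders [9]. In those settings agreement is the goal, whereas here it destroys the signal.

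Repeated local thresholding approximates mean curvature flow [14]. This has been proved on random point clouds [12, 13] and for a continuous-time median filter [10]. Those results concern the limit of small neighborhoods and do not address one pass from a vanishing signal.

We borrow two ideas. The instability of the equatorial disc, and the use of caps orthogonal to the sphere as barriers, are known for free boundary curvature flow; see Bourni and Langford [6, 7]. The logarithmic change of time, which turns an eigenvalue into an exponent, is familiar from urn processes [1].

## 2 Setup

Let $d\ge2$ and $r,\gamma\in(0,1/4]$. Let $B$ be the closed unit ball of $\mathbb R^d$, with uniform probability measure $\mu$. We write $x=(z,v)$, where $z\in\mathbb R$ and $v$ lies in the closed unit ball $D$ of $\mathbb R^{d-1}$. For a function or constant $h$ on $D$, put $f_h(x)=\operatorname{sign}(z-h(v))$, with $\operatorname{sign}0=-1$. Unless stated otherwise the target is $f=f_0$, a separator through the origin, as in the random-order analysis of [3].

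Sensors $X_1,\dots,X_N$ are drawn independently from $\mu$. Each initial label $\sigma_i$ independently agrees with the target with probability $\frac12+\gamma$. The neighborhood of $x$ is $B_x=\{y\in B:|y-x|\le r\}$. Put

$$V(x)=\mu(B_x),\qquad Kg(x)=\int_{B_x}g\,d\mu .$$

Since $B_x$ contains a ball of radius $r/2$, we have $(r/2)^d\le V(x)\le r^d$.

Positive constants $c,C$ depend only on $d$. In statements where $r$ is fixed, they may also depend on $r$. The norm $\|\cdot\|$ is the supremum norm, and $O_P(1)$ means bounded in probability.

### 2.1 Barriers for the consensus game

We generate the random order from independent uniform times $T_i\in[0,1]$. At time $T_i$, sensor $i$ adopts the majority of the current labels of the other sensors in $B_{X_i}$, keeping its label in case of a tie. Call the result $S_i$. Let $\mathrm{err}$ be the fraction of sensors whose final label disagrees with the target.

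The $S_i$ are highly dependent, so we compare them with deterministic labelings $g:B\times[0,1]\to\{\pm1\}$. If earlier movers had followed $g$, the vote seen at $(x,t)$ would be

$$H^g(x,t)=\frac1N\sum_{j:X_j\in B_x}\Big(\sigma_j\mathbf 1_{T_j>t}+g(X_j,T_j)\mathbf 1_{T_j<t}\Big).$$

For the target $f$, and with $g_s=g(\cdot,s)$, its expectation is

$$\bar H^g(x,t)=2\gamma(1-t)Kf(x)+\int_0^tKg_s(x)\,ds. \tag{2}$$

We call $g$ a *lower barrier* up to time $t_1$ if $H^g(x,t)>0$ whenever $t\le t_1$ and $g(x,t)=+1$. We call it an *upper barrier* if $H^g(x,t)<0$ whenever $t\le t_1$ and $g(x,t)=-1$.

**Lemma 1.** *If $g$ is a lower barrier up to time $t_1$, then $S_i\ge g(X_i,T_i)$ whenever $T_i\le t_1$. For an upper barrier the reverse inequality holds.*

**Proof:** Use induction in the order of the moves. If the claim holds for earlier movers, the vote seen by sensor $i$ is at least $H^g(X_i,T_i)$. This is positive when $g(X_i,T_i)=+1$. The other case is symmetric. ∎

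The total weight in (2) and the associated logarithmic time are

$$a(t)=2\gamma(1-t)+t,\qquad \tau(t)=\int_0^t\frac{ds}{a(s)}=\frac{\ln(a(t)/2\gamma)}{1-2\gamma}.$$

Note that $a(t)\ge\max(t,2\gamma)$, that $e^{\tau}\ge a/(2\gamma)$, and that $\tau(1)\le1+\ln(1/2\gamma)$.

We will also need to compare two targets.

**Lemma 2.** *Let $P,P'$ be the laws of $(X_i,T_i,\sigma_i)_{i\le N}$ under two targets that differ on a set of measure $p$. Then $P(E)\ge P'(E)^2e^{-22Np\gamma^2}$ for every event $E$.*

**Proof:** Under $P$, the second moment of $dP'/dP$ is $\big(1+\frac{16p\gamma^2}{1-4\gamma^2}\big)^N\le e^{22Np\gamma^2}$. Apply Cauchy–Schwarz. ∎

## 3 Analysis of the dynamics

### 3.1 Simultaneous moves

We use the following standard results; see [5, Section 5.1] and [16, Sections 2.5, 2.6 and 2.14].

**Theorem 1.** *Let $P_N$ be the empirical measure of $N\ge2$ independent samples from $P$. Take suprema over a suitably measurable class of sets of finite VC dimension, and let $C$ depend only on that dimension.*

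1. *If each set has probability at most $p$, then with probability at least $1-\delta$,*
$$\sup|P_N-P|\le C\sqrt{p\ln(N/\delta)/N}+C\ln(N/\delta)/N.$$
2. *If the union of the sets has probability at most $p$, then $\mathbb E\sup|P_N-P|\le C\sqrt{p/N}$.*
3. *The process $\sqrt N(P_N-P)$ converges in distribution, in supremum norm, to a Gaussian process with the same covariance. Its paths are uniformly continuous for the distance $P(A\triangle A')$.*

Put $W^g=\sqrt N(H^g-\bar H^g)$. The initial fluctuation $G_N=W^g(\cdot,0)$ does not depend on $g$. For fixed $g$, the vote $H^g(x,t)$ is a signed sum of four empirical measures of sets. Each set is the intersection of a ball, a time interval and a fixed set, so the VC dimension is bounded in terms of $d$ alone. This gives three facts.

**(F1)** Let $\xi\in(0,1]$ and $N\ge Cr^{-d}\xi^{-2}\ln\frac1{r\xi\delta}$. With probability at least $1-\delta$, we have $|H^g-\bar H^g|<\xi V(x)$ for all $(x,t)$.

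**(F2)** $\mathbb E\|G_N\|\le C$, and $\mathbb E\sup_{x,\,s\le t}|W^g(x,s)-G_N(x)|\le C\sqrt t$. The second bound holds because only sensors with $T_j\le t$ contribute.

**(F3)** For fixed $r$, as $\gamma\to0$ and $N\to\infty$, $G_N$ converges in distribution to a centered Gaussian process $G$ with continuous paths and covariance $\mu(B_x\cap B_y)$. To see this, write $\sigma_j=f(X_j)\operatorname{sign}(\frac12+\gamma-U_j)$ with $U_j$ uniform on $[0,1]$, and apply part 3 with index $(x,\gamma)$.

The next lemma, like the other purely geometric estimates (Lemmas 4 and 5), is proved in Appendix A.

**Lemma 3.** *$Kf(z,v)$ is odd in $z$, and $Kf(x)\ge cV(x)\min(z/r,1)$ for $z\ge0$.*

It gives the baseline against which we measure the random order.

**Theorem 2.** *Fix $d,r$ and let $\gamma\to0$, $N\to\infty$. One simultaneous round has $\mathrm{err}=O_P(\gamma^{-1}N^{-1/2})$. If $N\gamma^2$ stays bounded, then neither a simultaneous round nor a random-order pass has $\mathrm{err}\to0$ in probability.*

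**Proof:** In a simultaneous round, sensor $i$ sees the vote $2\gamma Kf(X_i)+G_N(X_i)/\sqrt N-\sigma_i/N$. By Lemma 3, errors occur only where $|z|\le C(\|G_N\|+1)/(\gamma\sqrt N)$. Now apply (F2).

For the second claim, let $E$ be the event that most final labels disagree with $f$. If $\mathrm{err}\to0$, the probability of $E$ tends to $0$ under the target $f$. By symmetry it tends to $1$ under $-f$. This contradicts Lemma 2. ∎

### 3.2 A negative result for off-center separators

From now on the order is random. Our barriers will be level sets of

$$\theta(x)=\arcsin\frac{2z}{1+|x|^2}.$$

The level set $\theta=0$ is the separator of $f$. For $0<\alpha<\pi/2$, the level set $\theta=\alpha$ is a spherical cap of curvature $\tan\alpha$ that meets the unit sphere at a right angle. For $z\ge0$ we have $\theta(x)\ge z$.

Let $F_\alpha(x)$ be the average of $\operatorname{sign}(\theta-\alpha)$ over $B_x$. The next lemma says that a sensor on the cap sees a negative majority, with margin of order $r\alpha$.

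**Lemma 4.** *There are $c_1,C_1>0$, depending only on $d$, such that:*

1. *For $0<\alpha\le\pi/2$ and all $x\in B$,* $\;F_\alpha(x)\le \frac{C_1}r(\theta(x)-\alpha)_+-c_1r\alpha$.
2. *For $0\le\alpha\le1/4$ and $\theta(x)\ge\alpha$,* $\;F_\alpha(x)\ge c_1\min\big(\frac{\theta(x)-\alpha}r,1\big)-C_1r\alpha$.

**Theorem 3.** *There is $C_2=C_2(d)$ with the following property. Let the target be $f_b$ with $0<b<1$, and let $N\ge Cr^{-d-2}(\gamma b)^{-2}\ln\frac1{r\gamma b\delta}$. With probability at least $1-\delta$, every sensor with $T_i\ge2\gamma(2/b)^{C_2/r^2}$ ends negative.*

For example, if $b=1/2$ and $r\ge C/\sqrt{\ln(1/\gamma)}$, every sensor that moves after time $2\sqrt\gamma$ ends negative, however large $N$ is.

**Proof:** Put $C_2=2(C_1+c_1)/c_1$ and $\kappa=r^2/C_2$. Define

$$\alpha(t)=\min\{\pi/2,\ b\,(a(t)/2\gamma)^\kappa\},\qquad g(x,t)=\operatorname{sign}(\theta(x)-\alpha(t)).$$

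Let $\nu_t$ be Lebesgue measure on $[0,t]$ plus an atom of mass $2\gamma(1-t)$ at $0$. Its total mass is $a(t)$, and $\nu_t([0,s])\le a(s)$. Since $a\alpha'\le\kappa a'\alpha$,

$$I:=\int(\alpha(t)-\alpha(s))\,d\nu_t(s)=\int_0^t\nu_t([0,s])\,\alpha'(s)\,ds\le\kappa\,a(t)\alpha(t).$$

We have $f_b\le\operatorname{sign}(\theta-b)$. So if $\theta(x)\le\alpha(t)$, formula (2) for the target $f_b$ and Lemma 4(1) give

$$\frac{\bar H^g(x,t)}{V(x)}\le\int F_{\alpha(s)}(x)\,d\nu_t(s)\le\Big(\frac{C_1}r+c_1r\Big)I-c_1r\,a(t)\alpha(t)\le-\frac{c_1r}2a(t)\alpha(t)\le-c_1r\gamma b .$$

By (F1), $g$ is an upper barrier with probability at least $1-\delta$. For $t\ge2\gamma(2/b)^{1/\kappa}$ we have $\alpha(t)=\pi/2$, so $g_t\equiv-1$. Lemma 1 finishes the proof. ∎

A slightly shifted separator is hard to distinguish from a centered one, so this also limits the range of (1).

**Corollary 1.** *For every $d$ and $c_4$ there is $C$ such that, if $\gamma$ is small and $r\ge C\sqrt{\ln\ln(1/\gamma)/\ln(1/\gamma)}$, then (1) is false for the target $f$ and some $N,\delta$.*

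**Proof:** Take $b=2(16\gamma)^{r^2/C_2}$, so that the time in Theorem 3 is $1/8$. Let $E$ be the event that some sensor with $z>1/2\ge2r$ ends negative. Under $f_b$, its probability is at least $1/2$ for all large $N$. By Lemma 2, its probability under $f$ is at least $\frac14\exp(-C'Nb\gamma^2)$, where $C'=C'(d)$.

Statement (1) would bound this probability by $(r^d\gamma)^{-1}\exp(-N(r/2)^d\gamma^2/c_4)$. The two bounds conflict as $N\to\infty$ if $C'b<(r/2)^d/c_4$. This holds for large $C$, since $b=O\big((\ln\frac1\gamma)^{-C^2/C_2}\big)$ and $r\ge(\ln\frac1\gamma)^{-1/2}$. ∎

### 3.3 A positive result for every radius

The same caps give an upper bound on $N$ with no relation between $r$ and $\gamma$.

**Theorem 4.** *If $N\ge Cr^{-d}\gamma^{-2-Cr^2}\ln\frac1{r\gamma\delta}$, then with probability at least $1-\delta$ every sensor with $|z|>r$ ends with its correct label.*

For $r\le1/\sqrt{\ln(1/\gamma)}$ the factor $\gamma^{-Cr^2}$ is bounded. So (1) holds in that whole range, with $c_4$ depending on $d$.

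**Proof:** Put $\kappa=C_1r^2/c_1$ and $\alpha(t)=2\gamma\alpha_0e^{(1+\kappa)\tau(t)}/a(t)$. This function is increasing and satisfies

$$a(t)\alpha(t)-(1+\kappa)\int_0^t\alpha(s)\,ds=2\gamma\alpha_0 .$$

Choose $\alpha_0$ so that $\alpha(1)=r$. The bound on $\tau(1)$ gives $\alpha_0\ge cr\gamma^\kappa$.

Let $g=\operatorname{sign}(\theta-\alpha(t))$, and suppose $\theta(x)>\alpha(t)$. Applying Lemma 4(2) to each term of (2), with $\alpha=0$ for the first term, we get

$$\frac{\bar H^g(x,t)}{V(x)}\ge\frac{c_1}r\Big(a(t)\alpha(t)-(1+\kappa)\int_0^t\alpha(s)\,ds\Big)\ge c\gamma^{1+\kappa}.$$

By (F1), $g$ is a lower barrier with probability at least $1-\delta/2$. In that case all sensors with $z>r$ end positive. The negative side is symmetric. ∎

### 3.4 The exact threshold

In this section $d$ and $r$ are fixed. The argument has two stages. While the boundary between the labels is close to the separator, it follows a linear equation driven by the initial fluctuation $G_N$. One eigenfunction of that equation grows faster than all others, and it has constant sign, so the whole boundary drifts to one side. If the drift reaches a small constant early in the pass, the caps of Section 3.2 carry the boundary out of the ball.

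For $v\in D$, define

$$D_v=\{w\in D:|w-v|\le r\},\qquad q(v)=\operatorname{vol}\{w\in D_v:\ r^2-|w-v|^2\le1-|w|^2\},$$

$$Lh(v)=\frac1{q(v)}\int_{D_v}h(w)\,dw .$$

Put $k=2/\operatorname{vol}(B)$.

**Lemma 5.** *The function $q$ is continuous and positive. For $x=(z,v)\in B$ and bounded measurable $h$,*

$$|Kf(x)-kq(v)z|\le Cz^2,\qquad |Kf_h(x)-Kf(x)|\le C\|h\|,$$

$$|Kf_h(x)-Kf(x)+kq(v)Lh(v)|\le C\|h\|(\|h\|+|z|).$$

Thus, to first order, a round of voting moves the boundary $z=h(v)$ to $z=Lh(v)$. Lemmas 3 and 5 also give $c|z|\le|Kf(x)|\le C|z|$.

The operator $L$ is compact and positive on $C(D)$, and it is self-adjoint for the weight $q$. A fixed power of $L$ maps every nonzero nonnegative function to a strictly positive one. By the Krein–Rutman theorem [11], the spectral radius $\lambda$ of such an operator is an algebraically simple eigenvalue with a continuous eigenfunction $\varphi>0$, and the rest of the spectrum has smaller modulus. Normalize so that $\int\varphi^2q=1$. Then for every $\zeta\in C(D)$,

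$$|e^{\tau L}\zeta|\le\|\zeta/\varphi\|\,e^{\lambda\tau}\varphi,\qquad e^{-\lambda\tau}e^{\tau L}\zeta\to\Big(\int\zeta\varphi q\Big)\varphi\quad\text{uniformly as }\tau\to\infty. \tag{3}$$

**Lemma 6.** *In every dimension $d\ge2$, we have $1+r^2/24\le\lambda\le1+4r^2$.*

**Proof:** First, $L$ fixes linear functions. Indeed, if $h(w)=\epsilon\,e\cdot w$, then $Kf_h$ vanishes on the hyperplane $z=h(v)$ by reflection symmetry. Letting $\epsilon\to0$ in Lemma 5 gives $Lh=h$.

Now let $\psi(w)=1+|w|^2=(1-|v|^2)+2v\cdot w+|w-v|^2$. Then

$$L\psi(v)-\psi(v)=(1-|v|^2)(L1(v)-1)+\frac1{q(v)}\int_{D_v}|w-v|^2dw. \tag{4}$$

Since $\int(L\psi)\varphi q=\lambda\int\psi\varphi q$, the number $\lambda-1$ lies between the minimum and the maximum of (4) divided by $\psi$.

For the lower bound, note that $L1\ge1$ and that $D_v$ contains a ball of radius $r/2$. Among sets of a given volume, a ball centered at $v$ minimizes the mean of $|w-v|^2$. So (4) is at least $\frac{d-1}{d+1}(r/2)^2\ge r^2/12$, while $\psi\le2$.

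For the upper bound, if $|v|\le1-r$ then $L1(v)=1$ and (4) is at most $r^2$. Otherwise, use the identity $(L1(v)-1)v=\frac1{q(v)}\int_{D_v}(v-w)\,dw$. It gives $(L1-1)|v|\le rL1$, and hence $L1-1\le2r$. So (4) is at most $4r^2+\frac32r^2$, while $\psi\ge25/16$. ∎

Assume now that $\gamma\to0$ and $N\gamma^2\to\infty$. The displacement of the boundary at time $t$ will have scale

$$\beta(t)=\frac{e^{\lambda\tau(t)}}{a(t)\sqrt N}.$$

This function is increasing, and $\beta(0)\to0$. It satisfies

$$\beta(t)\le\beta(0)e^{\lambda\tau(t)},\qquad\int_0^t\beta=\frac{e^{\lambda\tau(t)}-1}{\lambda\sqrt N},\qquad\beta(t)\sim\frac{t^{\lambda-1}}{(2\gamma)^\lambda\sqrt N}\ \text{ for fixed }t>0. \tag{5}$$

For a function $\Gamma$ on $B$, put $Z(\Gamma)=-\frac1k\int_D\Gamma(0,v)\varphi(v)\,dv$. The main lemma traps the boundary near $Z(G_N)\beta(t)\varphi$. To keep the barriers deterministic, it uses a fixed approximation $\Gamma$ of $G_N$.

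**Lemma 7.** *Fix $\Gamma\in C(B)$ and $\epsilon\in(0,1)$. There are constants $M,\tau_0,\beta_0>0$, independent of $N$ and $\gamma$, and deterministic functions $h^\pm(v,t)$ with the following properties at all times with $\beta(t)\le\beta_0$.*

1. *We have $|h^\pm|\le M\beta(t)$. If $\tau(t)\ge\tau_0$, then $|h^\pm/\beta(t)-Z(\Gamma)\varphi|\le C_3\epsilon$, where $C_3=C_3(d,r)$.*
2. *Outside an event of probability $o(1)$, if $\|G_N-\Gamma\|<\epsilon$, then $f_{h^+}$ is a lower barrier and $f_{h^-}$ is an upper barrier.*

**Proof:** *Construction.* Put $\zeta(v)=-\Gamma(0,v)/(kq(v))$, so that $\int\zeta\varphi q=Z(\Gamma)$. Define

$$h_1=\frac{e^{\tau L}\zeta}{a\sqrt N},\qquad h_2=\frac{\lambda e^{\lambda\tau}-e^\tau}{a\sqrt N}\,\varphi,\qquad h_3=\beta^2\varphi,\qquad h^\pm=h_1\pm(A_1\epsilon h_2+A_2h_3).$$

Choose $A_1=A_1(d,r)$ so that $A_1(\lambda-1)kq\varphi\ge4$ on $D$. We choose $A_2$ at the end and set $\beta_0=\epsilon/A_2$. Then $0\le h_2\le\lambda\beta\varphi$ and $A_2h_3\le\epsilon\beta\varphi$. So part 1 follows from (3), with $M$ independent of $A_2$.

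Write $\mathcal Rh=a(t)h(\cdot,t)-L\int_0^th(\cdot,s)\,ds$. Since $dt=a\,d\tau$, direct integration gives

$$\mathcal Rh_1=\frac\zeta{\sqrt N},\qquad\mathcal Rh_2=\frac{(\lambda-1)e^\tau\varphi}{\sqrt N}.$$

Also $\frac d{d\tau}\ln(a\beta^2)\ge2\lambda-1$, so $\int_0^t\beta^2\le a\beta^2/(2\lambda-1)$ and $\mathcal Rh_3\ge\frac{\lambda-1}{2\lambda-1}a\beta^2\varphi$. Therefore

$$kq(v)\,\mathcal Rh^+\ge\frac{-\Gamma(0,v)+4\epsilon e^\tau}{\sqrt N}+cA_2\,a\beta^2 . \tag{6}$$

*Fluctuations.* Let $g=f_{h^+}$. By (F2), $W^g-G_N$ is uniformly $O_P(\gamma^{1/4})$ for $t\le\sqrt\gamma$. For $t>\sqrt\gamma$ it is uniformly $O_P(1)$, and there $e^\tau\ge1/(2\sqrt\gamma)\to\infty$. So with probability $1-o(1)$ we have $|W^g-G_N|\le\epsilon e^\tau$ everywhere. If also $\|G_N-\Gamma\|<\epsilon$, then

$$|W^g(x,t)-\Gamma(x)|\le2\epsilon e^{\tau(t)}\quad\text{for all }x,t. \tag{7}$$

Assume (7), and let $z>h^+(v,t)$. We must show that $H^g(x,t)>0$. We use (2) in the form $\bar H^g=aKf+\int_0^t(Kg_s-Kf)\,ds$. Let $M'\ge M$ be a constant. Then either $z>M'\beta(t)$ or $|z|\le M'\beta(t)$.

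*Case $z>M'\beta$.* Lemmas 3 and 5 give

$$\sqrt N\,\bar H^g\ge\sqrt N\,a\beta\,(cM'-CM)=e^{\lambda\tau}(cM'-CM).$$

By (7), $|W^g|\le(\|\Gamma\|+2)e^{\lambda\tau}$. So $H^g>0$ if $M'$ is large in terms of $M$ and $\|\Gamma\|$. Fix such an $M'$.

*Case $|z|\le M'\beta$.* For large $N$ we have $|\Gamma(x)-\Gamma(0,v)|\le\epsilon e^\tau$. This is immediate if $\epsilon e^\tau\ge2\|\Gamma\|$. Otherwise $\tau$ is bounded, so $z\to0$ uniformly by (5), and it follows from the uniform continuity of $\Gamma$. Hence $W^g(x,t)\ge\Gamma(0,v)-3\epsilon e^\tau$.

By Lemma 5, there is $C'$ depending on $M,M'$ but not on $A_2$ such that

$$\bar H^g\ge kq(v)\Big(az-L\int_0^th^+ds\Big)-C'a\beta^2\ge kq(v)\,\mathcal Rh^+-C'a\beta^2 .$$

Choose $A_2$ so that the last term of (6) is at least $C'a\beta^2$. Then $\sqrt NH^g\ge\epsilon e^\tau>0$.

The proof for $h^-$ is the same with the inequalities reversed. ∎

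**Theorem 5.** *Fix $d\ge2$ and $r\le1/4$, and let $\gamma\to0$, $N\to\infty$. After one random-order pass:*

**(a)** *If $N\gamma^{2\lambda}\to\infty$, then $\gamma^\lambda\sqrt N\cdot\mathrm{err}$ converges in distribution to the absolute value of a nondegenerate centered Gaussian.*

**(b)** *Suppose $N\gamma^2\to\infty$ and $N\gamma^{2\lambda}\to0$, and put $t_*=(N\gamma^{2\lambda})^{1/(2\lambda-2)}\to0$. For every $\delta>0$ there is $C_\delta$ such that, with probability at least $1-\delta-o(1)$, all sensors with $T_i\ge C_\delta t_*$ end with the same label. In particular, $\mathrm{err}\to1/2$ in probability.*

**(c)** *$\mathrm{err}\to0$ in probability if and only if $N\gamma^{2\lambda}\to\infty$.*

**Proof:** Fix a small $\epsilon>0$. The law of $G$ on $C(B)$ is tight. So by (F3) there is a finite set of functions $\Gamma\in C(B)$ such that, with probability at least $1-\epsilon-o(1)$, one of the events $E_\Gamma=\{\|G_N-\Gamma\|<\epsilon\}$ occurs. When $N\gamma^2\to\infty$, we apply Lemma 7 to each of them and discard its exceptional events.

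On $E_\Gamma$ we have $|Z(G_N)-Z(\Gamma)|\le C\epsilon$. Moreover, $Z(G_N)$ converges in distribution to the centered Gaussian $Z(G)$, whose variance is

$$\frac1{k^2}\int_B\Big(\int_D\mathbf 1\{y\in B_{(0,v)}\}\,\varphi(v)\,dv\Big)^2d\mu(y)>0 .$$

**Part (a).** Here $\beta(1)\to0$, so on $E_\Gamma$ the barriers are valid for the whole pass. By Lemma 1, every sensor with $0<z\le h^-$ or $h^+<z\le0$ ends wrong. Conversely, every sensor that ends wrong has $0<z\le h^+$ or $h^-<z\le0$.

These conditions define two deterministic subsets of $B\times[0,1]$. Their sections in $z$ have length at most $2M\beta(1)$. For fixed $|v|<1$ and $t>0$, the length is eventually $\beta(t)\big(|Z(\Gamma)|\varphi(v)+O(\epsilon)\big)$. By (5) and dominated convergence, both sets have probability

$$\beta(1)\big(s_0|Z(\Gamma)|+O(\epsilon)+o(1)\big),\qquad s_0=\frac{\int_D\varphi}{\lambda\operatorname{vol}(B)} .$$

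Since $N\beta(1)\to\infty$, Chebyshev's inequality gives the same estimate for the fraction of sensors in each set. The constant in $O(\epsilon)$ depends only on $d,r$, and $\epsilon$ is arbitrary. So $\mathrm{err}/\beta(1)-s_0|Z(G_N)|\to0$ in probability. With (5), this proves (a).

**Part (b).** Call $\Gamma$ *decisive* if $|Z(\Gamma)|\min\varphi\ge(C_3+1)\epsilon$. Since $Z(G)$ has a bounded density, $E_\Gamma$ occurs for a decisive $\Gamma$ with probability at least $1-C\epsilon-o(1)$. Choose $\epsilon$ with $C\epsilon\le\delta$ and fix a decisive $\Gamma$. By mirror symmetry we may assume $Z(\Gamma)>0$. Then

$$h^-\ge\epsilon\beta(t)\quad\text{whenever }\tau(t)\ge\tau_0\text{ and }\beta(t)\le\beta_0 . \tag{8}$$

*End of the linear stage.* Since $\beta(0)\to0$ and $\beta(1)\to\infty$, there is $t_1$ with $\beta(t_1)=\beta_0$. Put $a_1=a(t_1)$. By (5), $\tau(t_1)\to\infty$. From the definition of $\beta$ and the bound $e^\tau\ge a/(2\gamma)$,

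$$\sqrt N\,a_1=e^{\lambda\tau(t_1)}/\beta_0\to\infty,\qquad a_1=O(t_*). \tag{9}$$

Times with $\tau\le\tau_0$ contribute $O(N^{-1/2})=o(a_1)$ to $\int_0^{t_1}h^-$. So (5) and (8) give $\int_0^{t_1}h^-\ge(1-o(1))\epsilon a_1\beta_0/\lambda$.

Set $g=f_{h^-}$ up to time $t_1$. By Lemma 5,

$$\bar H^g(x,t_1)\le a_1\big[Kf(x)-c\epsilon\beta_0+CM\beta_0(M\beta_0+|z|)\big].$$

Lemma 7 remains true if the constant $\beta_0$ is decreased. Since $Kf(x)\le-c|z|$ for $z<0$, we may take $\beta_0$ so small that the bracket is at most $Cz_+-c\epsilon\beta_0/2$. Also, $z_+\le(\theta-\alpha_0)_++\alpha_0$ for every $\alpha_0>0$. Hence there are constants $\alpha_0\in(0,1)$ and $c',C'>0$, independent of $N$ and $\gamma$, such that

$$\bar H^g(x,t_1)\le a_1\big[C'(\theta(x)-\alpha_0)_+-c'\big]. \tag{10}$$

After increasing $C'$ and decreasing $c'$, Lemma 4(1) also gives, for small $\gamma$ and all $\alpha\in[\alpha_0,\pi/2]$,

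$$V(x)F_\alpha(x)-2\gamma Kf(x)\le C'(\theta(x)-\alpha)_+-c'. \tag{11}$$

*The collapse.* For $t>t_1$, put $m(t)=a_1+t-t_1$ and $\kappa=c'/(2C')$. Continue the barrier by

$$\alpha(t)=\min\{\pi/2,\ \alpha_0+\kappa\ln(m(t)/a_1)\},\qquad g(x,t)=\operatorname{sign}(\theta(x)-\alpha(t)).$$

By (2), $\bar H^g(x,t)=\bar H^g(x,t_1)+\int_{t_1}^t(VF_{\alpha(s)}-2\gamma Kf)(x)\,ds$. If $\theta(x)\le\alpha(t)$, then (10) and (11) give

$$\begin{aligned}\bar H^g(x,t)&\le C'\Big[a_1(\alpha(t)-\alpha_0)+\int_{t_1}^t(\alpha(t)-\alpha(s))\,ds\Big]-c'm(t)\\&=C'\int_{t_1}^tm(s)\alpha'(s)\,ds-c'm(t)\ \le\ -\frac{c'}2m(t)\ \le\ -\frac{c'}2a_1 .\end{aligned}$$

By (F2) and (9), $\|H^g-\bar H^g\|=O_P(N^{-1/2})$ is negligible compared with $a_1$. So on $E_\Gamma$, outside an event of probability $o(1)$, $g$ is an upper barrier for the whole pass.

Since $m(t)\ge t$, we have $g_t\equiv-1$ for $t\ge e^{2/\kappa}a_1$, and this time is $O(t_*)$. Taking the largest constant over the finitely many $\Gamma$ proves (b).

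**Part (c).** Sufficiency follows from (a). If $N\gamma^{2\lambda}\not\to\infty$, pass to a subsequence along which it has a finite limit and $N\gamma^2$ is either bounded or tends to infinity. The bounded case is covered by Theorem 2. In the other case, a zero limit is covered by (b).

If the limit is positive, then by (5) there is a fixed $t_1>0$ such that eventually $\beta(t_1)\le\beta_0$ for every $\Gamma$, while $\beta(t_1/2)$ is bounded below. For small $\epsilon$, a decisive $E_\Gamma$ occurs with probability at least $1/2$. Then (8) shows that all sensors with $T_i\in[t_1/2,t_1]$ and $0<z\le\epsilon\beta(t_1/2)$ end wrong, or that the same holds for the mirror image of this set. These sensors are a constant fraction of the total. ∎

Further moves do not undo the outcome in (b). With high probability every neighborhood contains a constant fraction of the sensors, and only $o(N)$ sensors dissent. Every later best response is therefore the common label.

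## 4 A query lower bound for the active learner

By Corollary 1 of [3], if $r\le c\epsilon/\sqrt d$, then after one simultaneous round the center learns to error $\epsilon$ with $O(d\log\frac1\epsilon)$ queries. For fixed $d$, $r$ and confidence, this takes $N=\Theta(\gamma^{-2}\ln\frac1\gamma)$ sensors. For the same $N$ we have $t_*=\gamma^{1-o(1)}$. The next theorem then shows that a random order raises the number of queries from a constant to at least $\gamma^{-1+o(1)}$.

**Theorem 6.** *In the setting of Theorem 5(b), let the target be a uniformly random separator through the origin. Suppose the center knows the sensor positions, does not know the update order, and adaptively queries $Q=o(1/t_*)$ final labels. For $\epsilon\le1/4$, its hypothesis has $\mu$-error at most $\epsilon$ with probability at most $4\epsilon+o(1)$.*

**Proof:** Run the center once with every answer $+1$ and once with every answer $-1$. The two runs query at most $2Q$ sensors and produce two hypotheses. These depend only on the positions and the center's coins, so they are independent of the target and of the times.

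The probability that one of these sensors has $T_i<C_\delta t_*$ is at most $2QC_\delta t_*=o(1)$. So by Theorem 5(b), with probability at least $1-\delta-o(1)$, the real run coincides with one of the two.

Separators whose normals form an angle $\vartheta$ disagree on measure $\vartheta/\pi$. The normals of all targets within error $\epsilon$ of a fixed hypothesis therefore lie in a cap of angular radius $2\pi\epsilon$, which has probability at most $2\epsilon$. Sum over the two hypotheses and let $\delta\to0$. ∎

## 5 Discussion

At high noise, a random update order needs polynomially more sensors than simultaneous updates, and Theorem 5 gives the exact exponent. The loss comes from overwriting the readings. If each sensor kept displaying its original reading and votes used only those, any order would reproduce the simultaneous round. The loss is also slow to appear. For $r=0.1$ the exponent $2\lambda$ is at most $2.08$, so our results are consistent with the good performance that [3] report at moderate noise.

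Three questions remain open. Theorem 4 and Corollary 1 leave a factor $\sqrt{\ln\ln(1/\gamma)}$ in the largest radius for which (1) holds. Our bounds on $\lambda$ are uniform in the dimension, but our other constants are not, so we do not improve (1) when $d$ grows. Finally, we treated a random permutation, as in the theorem of [3], whereas their experiments draw the moving sensor afresh at each step. We expect the same exponent there but have not proved it.

## A Additional Proofs

**Proof of Lemma 3:** Oddness follows by reflection. Let $z\ge0$. For $w\in D_v$, put $u=\sqrt{r^2-|w-v|^2}$ and $s=\sqrt{1-|w|^2}$. The fiber of $B_x$ over $w$ is $[z-u,z+u]\cap[-s,s]$. The integral of the sign over this fiber is

$$J(w)=\min(z+u,s)-\min(|z-u|,s)=\min\{2z,\ 2u,\ (s-|z-u|)_+\}\ge0, \tag{12}$$

and $Kf(x)=\int_{D_v}J\,dw/\operatorname{vol}(B)$.

If $z\ge r$, then $Kf=V$. So let $z<r$. Put $e=v/|v|$, taking any unit vector if $v=0$. Consider the points $w=v+y$ with $|y|\le0.9r$ and $y\cdot e\le-r/2$. They fill a set of volume $cr^{d-1}$. They satisfy $u\ge0.4r$ and

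$$|w|^2+(z-u)^2\le|w|^2+z^2+u^2\le|x|^2+r^2-r|v|\le1-r/4 .$$

The last step uses $r\le1/4$ when $|v|\ge1/2$, and $|x|^2\le\frac14+r^2$ otherwise. So these points lie in $D_v$ and have $s-|z-u|\ge r/8$. Hence $J\ge z/8$ on them, and $Kf(x)\ge cr^{d-1}z\ge cV(x)z/r$. ∎

**Proof of Lemma 4:** Let $\mu_x$ be the uniform probability measure on $B_x$. A slab of width $\omega$ has $\mu_x$-measure at most $C\omega/r$. The same holds for a spherical shell of width $\omega$, because the part of any sphere inside a ball of radius $r$ has area at most $Cr^{d-1}$.

The case $\alpha=\pi/2$ is trivial, since $F_{\pi/2}=-1$. The case $\alpha=0$ is Lemma 3. For $0<\alpha<\pi/2$, put

$$p=(1/\sin\alpha,\,0),\quad\rho=\cot\alpha,\quad\ell=|p-x|,\quad n=(p-x)/\ell,\quad\Delta=\rho-\ell .$$

Since $|p|^2=1+\rho^2$, we have $\rho^2-\ell^2=(1+|x|^2)(\sin\theta(x)-\sin\alpha)/\sin\alpha$. So $\{\theta>\alpha\}$ is the intersection of $B$ with the open ball $U$ of radius $\rho$ about $p$, and $F_\alpha(x)=2\mu_x(U)-1$.

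For $\theta\ge\alpha$, the difference $\sin\theta-\sin\alpha$ lies between $\frac12(\theta-\alpha)\cos\alpha$ and $(\theta-\alpha)\cos\alpha$. Dividing the identity above by $\rho+\ell\in[\rho,2\rho]$ gives

$$\tfrac14(\theta(x)-\alpha)\le\Delta\le2(\theta(x)-\alpha)\qquad\text{when }\theta(x)\ge\alpha. \tag{13}$$

For every $x\in B$, the identity $2\ell\,p\cdot n=|p|^2+\ell^2-|x|^2$ gives

$$m:=p\cdot n-\rho=\frac{1-|x|^2+\Delta^2}{2\ell}\ge0 . \tag{14}$$

*Part 1.* Let $U'$ be the open ball about $p$ of radius $\rho'=\min(\rho,\ell)$. By (13), $\mu_x(U\setminus U')\le C(\theta(x)-\alpha)_+/r$. It remains to prove that $\mu_x(U')\le\frac12-cr\alpha$, and we may assume $\mu_x(U')\ge1/4$.

The hyperplane $\Sigma=\{y:y\cdot n=p\cdot n-\rho'\}$ is tangent to $U'$. The point $x$ lies on $\Sigma$ or on the side opposite to $U'$. By (14), so does the origin. Reflection in $\Sigma$ therefore moves no point of $U'$ farther from $x$ or from $0$, so it maps $U'\cap B_x$ into $B_x$. If $U''$ is the mirror image of $U'$, it follows that $2\mu_x(U')\le\mu_x(U'\cup U'')$.

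We now find a part of $B_x$ that both balls miss. The convex set $U'\cap B_x$ has volume at least $cr^d$ and surface area at most $Cr^{d-1}$. The inradius of a convex body is at least its volume divided by its surface area, so this set contains a ball of radius $c'r$, with $c'=c'(d)$. The mirror image of that ball also lies in $B_x$. By convexity, $B_x$ contains a ball of radius $c'r$ centered on $\Sigma$.

In $\Sigma$, take the concentric disc of radius $c'r/2$ and remove the points within $c'r/4$ of the point of tangency. Since $d\ge2$, what remains has $(d-1)$-volume at least $cr^{d-1}$. Points over it at height less than $\min\{c'r/2,\ (c'r/4)^2/(2\rho')\}$ lie in $B_x$ and outside $U'\cup U''$. Since $1/\rho'\ge\tan\alpha\ge\alpha$,

$$\mu_x(U'\cup U'')\le1-c\min(1,r/\rho')\le1-cr\alpha .$$

*Part 2.* If $\Delta\ge r$, then $F_\alpha(x)=1$. So assume $0\le\Delta<r$. Here $\rho\ge3$ and $1/\rho\le2\alpha$. Consider the halfspace $\Pi=\{y:y\cdot n>m\}$, for which $x\cdot n-m=\Delta$.

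Every point of $B_x$ is within distance $r$ of the line through $x$ and $p$. Such a point $y$ therefore lies in $U$ if $y\cdot n-m>r^2/\rho$. Hence $\mu_x(U)\ge\mu_x(\Pi)-Cr\alpha$. By (13), it suffices to show that

$$\mu_x(\Pi)\ge\tfrac12+c\Delta/r-Cr\alpha .$$

This is clear if $|x|\le1-r$, because $B_x$ is then a full ball. Otherwise (14) gives $m\le3r/\rho\le1/4$. Put $n'=n-mx/|x|^2$. Then $\frac23\le|n'|\le\frac43$ and $x\cdot n'=\Delta$. For $y\in B_x$,

$$|y\cdot n'-(y\cdot n-m)|=m\,|x\cdot(x-y)|/|x|^2\le2mr .$$

So $\Pi$ and $\Pi'=\{y:y\cdot n'>0\}$ differ on a set of $\mu_x$-measure at most $Cm\le Cr\alpha$. The boundary of $\Pi'$ passes through the origin, so Lemma 3 gives $\mu_x(\Pi')\ge\frac12+c\Delta/r$. ∎

**Proof of Lemma 5:** In the notation of (12), $q(v)=\operatorname{vol}\{w\in D_v:u\le s\}$. This set contains the points used in the proof of Lemma 3 for $z=0$, so $q>0$. The function

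$$s^2-u^2=1+|v|^2-r^2-2v\cdot w$$

is affine in $w$ and not identically zero. So $q$ is continuous, by dominated convergence.

For the first estimate, take $z\ge0$. By (12), $0\le J\le2z$, and $J=2z\mathbf 1\{u\le s\}$ unless $u<z$ or $|s-u|<z$. The set where $u<z$ has volume at most $Cz$. If $|s-u|<z$, then $|s^2-u^2|<2z$. For $|v|\ge1/2$, this confines $w$ to a slab of width $4z$. For $|v|<1/2$ we have $s^2-u^2\ge1-(|v|+r)^2\ge7/16$, so it requires $z>7/32$. In both cases the exceptional set has volume at most $Cz$. Hence $|Kf(x)-kq(v)z|\le Cz^2$.

For the other two estimates, write

$$Kf(x)-Kf_h(x)=k\int_{D_v}\int_0^{h(w)}\mathbf 1\{(y,w)\in B_x\}\,dy\,dw .$$

This is at most $C\|h\|$ in absolute value. Replacing the indicator by $1$ gives $kq(v)Lh(v)$. For $|y|\le\|h\|$, the indicator equals $1$ unless $|w|^2>1-\|h\|^2$ or $|w-v|^2>r^2-(\|h\|+|z|)^2$. The set of such $w$ in $D_v$ has volume at most $C(\|h\|+|z|)$, which gives the last estimate. ∎
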